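\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}

\title{On the Flatness of Exactly Discretized Driftless Systems\\ with Two Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The exact discretization of the wheeled mobile robot is flat once flat outputs may depend on backward-shifts. We ask which other driftless systems with two inputs share this property. For analytic, bracket-generating systems with $n\geq5$ states, we derive necessary and sufficient conditions for the zero-order-hold discretization to be flat at generic points. Flat outputs are assumed to be meromorphic on slow forward motions, and may contain any number of forward- and backward-shifts. The conditions consist of a commutator identity and the vanishing of one determinant. They hold if and only if the system is, on an open set, a quotient of a generalized unicycle with at most $n+4$ states. In this case there is a flat output which depends only on the state and at most $n+1$ past inputs. Part of the conditions is necessary already for $n=4$. As a consequence, near straight motion neither the kinematic car with any number of on-axle trailers nor the mobile robot with at least one such trailer has a flat exact discretization.
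\end{abstract}

\section{Introduction}

Flatness, introduced by \citet{FLMR}, means that the trajectories of a control system can be described by freely chosen functions without solving a differential equation. Cars with trailers were among its first applications. They are driftless systems with two inputs, one of the few classes for which flatness is completely understood: by a theorem of \citet{MR}, which goes back to Cartan, it is decided by the dimensions of the derived flag of the input distribution.

For discrete-time systems, flat outputs may depend on future and on past values of the system variables, see \citet{DKS} and \citet{GM}. Tests are available for the subclasses of forward-flat systems \citep{KDS} and backward-flat systems \citep{KSS}. Two-input systems with a flat output $\varphi(x,u)$ are studied by \citet{SKS}, and an algebraic characterization of the general case is given by \citet{Kal}. As pointed out by \citet{KSS}, these results do not provide verifiable conditions in the general case. One obstacle is that a proof of non-flatness has to exclude flat outputs with arbitrarily many shifts in both directions.

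For digital control, the model of interest is the exact discretization under a zero-order hold. It is well known that sampling can destroy static feedback linearizability, see \citet{GK} and \citet{AJLMS}. The wheeled mobile robot shows that backward-shifts change the picture. Its exact discretization is not forward-flat \citep{KSD}, but it has a flat output which contains one past value of the heading angle. \citet{KDGS} use this flat output to design a tracking control with exactly linear error dynamics. They also note that discretization need not preserve flatness, and for their second example they use an Euler approximation. This leaves the question of how far the example of the robot extends. For instance, can more past values make the same design possible for a car, or for a robot with a trailer?

The present paper answers this question, locally and at generic points, for analytic bracket-generating driftless systems with two inputs and $n\geq5$ states. We admit all flat outputs which are meromorphic on slow forward motions (Definition \ref{def:flat}). Theorem \ref{thm:main} gives necessary and sufficient conditions which require only differentiation and linear algebra once the flow for constant inputs is known. It also shows that $n+1$ past inputs suffice whenever any number of shifts does. Theorem \ref{thm:normal} identifies the systems which pass the test: they are the local quotients of a higher-dimensional version of the mobile robot. Together these results are a sampled-data counterpart of the theorem of Martin and Rouchon. For $n=4$ we obtain a necessary condition, and it rules out the car and the vehicles with on-axle trailers near straight motion. We do not obtain a complete characterization for $n=3$ or $n=4$.

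The proof of necessity starts from the first and the last shift of a flat output which occur in the parameterization. Arguments based on extreme derivatives or shifts underlie the ruled-manifold criterion of \citet{Rou} and the decomposition of \citet{KSD}. Here we use both ends at once to obtain a descent on the number of shifts. The commutator identity which results is of the type that governs Gibbons--Tsarev systems in the theory of integrable equations. We use the form given by \citet{Ode}, including his operation of adding points, although our coefficients have no pole on the diagonal. The construction of the flat output is modelled on the description of splines by blossoms and osculating flats, see \citet{Ram} and \citet{Pot}.

Sections \ref{sec:notation} and \ref{sec:flat} fix the notation and the notion of flatness. The conditions are derived in Section \ref{sec:main} and the normal form in Section \ref{sec:normal}. Section \ref{sec:examples} treats wheeled vehicles, and the appendix contains a lemma on families of vector fields.

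\section{Notation}\label{sec:notation}

All data are real analytic. A property holds \emph{generically} if it holds outside the zero set of a nonzero analytic function. Unless a point is specified, spans, dimensions and involutivity refer to meromorphic coefficients, and hence to generic points. The annihilator of a distribution $D$ is $D^{\perp}$, and $\exp(\sigma v)$ is the flow of a vector field $v$ for the time $\sigma$.

We frequently consider a family of vector fields $v(s)$ with a real parameter $s$. A prime denotes the derivative with respect to this parameter. In a bracket $[v(s),v(t)]$ the parameters are constants.

The following consequences of the Wronskian criterion are used without further comment. Let the values of an analytic curve $\gamma(s)$ span a vector space of dimension $m$. Then all derivatives of $\gamma$ lie in this space, and $\gamma,\ldots,\gamma^{(m-1)}$ is a basis for generic $s$. If $m\geq4$, then $\gamma(s),\gamma'(s),\gamma(t),\gamma'(t)$ are generically independent, as the limit $t\to s$ of their divided differences shows. Every independent set in the space can be completed to a basis by generic values of $\gamma$.

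\section{Sampled driftless systems and flatness}\label{sec:flat}

We consider a driftless system
\begin{equation}
\dot x=g_1(x)u^1+g_2(x)u^2,\qquad \dim(x)=n,\label{eq:sys}
\end{equation}
and its exact discretization
\begin{equation}
x^+=\exp\bigl(T(u^1g_1+u^2g_2)\bigr)(x).\label{eq:disc}
\end{equation}
The sampling time $T>0$ can be absorbed into the input and plays no role. The system is \emph{bracket-generating} if $g_1$, $g_2$ and their iterated brackets span every tangent space.

Let $\theta=u^2/u^1$ and $g_\theta=g_1+\theta g_2$. We call a point $(x,\theta)$ \emph{regular} if
\[
g_1,\quad g_2,\quad [g_1,g_2],\quad [g_\theta,[g_1,g_2]]
\]
are independent there. For a bracket-generating system with $n\geq4$, generic points are regular.

Fix a regular point and a function $t(x)$ with $g_\theta t>0$ near it. The integral curves of $g_\theta$ in the $(x,\theta)$-space are called \emph{paths}. They can be labelled by $n$ first integrals $z$, and $(z,t)$ are coordinates on a neighborhood $U=Z\times C$ of regular points, with a box $Z$ and an interval $C$. Since $t$ does not depend on $\theta$, the vector field $\partial_\theta$ takes the form
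\[
\partial_\theta=v(t)=\sum_{i=1}^n v^i(z,t)\partial_{z^i}.
\]
Thus, $v(t)$ describes how the path changes when the input is switched at the position $t$.

In the original coordinates $\partial_t=g_\theta/(g_\theta t)$, and hence
\[
v'=[\partial_t,\partial_\theta]=\frac{(g_2t)g_1-(g_1t)g_2}{(g_\theta t)^2}.
\]
The numerator does not depend on $\theta$. Two further brackets with $\partial_t$ produce nonzero multiples of $[g_1,g_2]$ and $[g_\theta,[g_1,g_2]]$, modulo shorter brackets. Therefore,
\begin{equation}
[v,v']\in\spn\{v'\},\qquad v,v',v'',v'''\ \text{are independent at every point of }U.\label{eq:reg}
\end{equation}

\begin{lem}\label{lem:ab}
For sufficiently small $U$ the following holds. If $[v(s),v(t)]$ is a linear combination of $v(s),v(t),v'(s),v'(t)$ on a nonempty open subset of $Z\times C^2$, then there are unique analytic functions $a(z,s,t)$ and $b(z,s,t)$ on $Z\times C^2$ such that, with the argument $z$ omitted,
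\begin{equation}
[v(s),v(t)]=a(t,s)v'(s)-a(s,t)v'(t)+b(t,s)v(s)-b(s,t)v(t).\label{eq:ab}
\end{equation}
Moreover, $a(t,t)=0$.
\end{lem}

\begin{proof}
With $h=t-s$, the fields
\[
f_0=v(s)+v(t),\quad f_1=\frac{v(t)-v(s)}h,\quad f_2=\frac{v'(t)-v'(s)}h,\quad f_3=\frac{v'(s)+v'(t)-2f_1}{h^2}
\]
are analytic and symmetric in $s,t$. For $h=0$ they equal $2v,v',v'',v'''/6$, so they are pointwise independent if $U$ is small. By analytic continuation, $[v(s),v(t)]/h=\sum c_if_i$ with analytic symmetric functions $c_i$. By (\ref{eq:reg}), $c_2$ and $c_3$ vanish for $h=0$, and by symmetry they are divisible by $h^2$. Hence (\ref{eq:ab}) holds with
\[
-a(s,t)=c_2+c_3/h,\qquad -b(s,t)=hc_0+c_1-2c_3/h^2.
\]
The coefficients are unique because the four fields in (\ref{eq:ab}) are independent for $s\neq t$.
\end{proof}

From now on $U$ is chosen as in the lemma. Along a trajectory of (\ref{eq:disc}), let $(z_k,t_k)$ be the coordinates of $(x_k,\theta_k)$ at the time step $k$, and let $\sigma_k=\theta_k-\theta_{k-1}$. The point $(x_k,\theta_{k-1})$ has the coordinates $(z_{k-1},t_k)$, so
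\[
z_k=\exp(\sigma_kv(t_k))(z_{k-1}).
\]
The variables $z_0$ and $t_k,\sigma_k$, $k\in\mathbb Z$, are free coordinates on the space of trajectories. A point $(z_*,t_*)\in U$ determines the equilibrium $z_0=z_*$, $t_k=t_*$, $\sigma_k=0$. Forward motions, which have $u^1>0$, correspond to $t_k<t_{k+1}$.

Consider the analytic functions of finitely many of these variables which are defined for all forward motions sufficiently close to the equilibrium. Their germs form an integral domain. We denote its field of fractions by $K$, and call its elements \emph{meromorphic on slow forward motions}. The forward-shift $\delta$ is an automorphism of $K$. It also acts on the $K$-vector space $\Omega$ spanned by the differentials of the coordinates.

\begin{defn}\label{def:flat}
The system (\ref{eq:disc}) is \emph{flat at} $(z_*,t_*)$ if there is a pair $y=(y^1,y^2)\in K^2$, called a flat output, such that
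\[
\dd x_0\in\spn_K\{\dd\delta^k(y):k\in\mathbb Z\}.
\]
\end{defn}

This is the condition on differentials used by \citet{KDGS}, with shifts of $y$ in both directions as in \citet{SKS}. Every flat output which is analytic or meromorphic around the equilibrium $(x_*,u=0)$ belongs to $K^2$. Singularities have to be admitted, since the linearization at rest is not controllable.

Two consecutive states generically determine the input locally. Hence $\dd x_0,\ldots,\dd x_L$ span a space of dimension $n+2L$, and all $\dd x_k$ together span $\Omega$. For a flat output we therefore have
\begin{equation}
\Omega=\bigoplus_{k\in\mathbb Z}\Omega_k,\qquad \Omega_k=\spn_K\{\dd\delta^k(y)\}.\label{eq:sum}
\end{equation}
Indeed, a nontrivial relation and its shifts would give $\dim(\Omega_0+\ldots+\Omega_L)\leq L+\mathrm{const}$, which is incompatible with the growth $n+2L$.

\section{Flatness of the exact discretization}\label{sec:main}

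We begin with a family of systems for which a flat output can be written down directly.

\begin{example}\label{ex:uni}
Let $B(\rho)$ be an analytic curve whose values span $\R^d$. We call
\begin{equation}
\dot\rho=\bar u^1,\qquad \dot q=B(\rho)\bar u^2,\qquad q\in\R^d,\label{eq:uni}
\end{equation}
a \emph{generalized unicycle}. Let $\Gamma'=B$, $\omega=\bar u^2/\bar u^1$ and $\Delta_k=\Gamma(\rho_{k+1})-\Gamma(\rho_k)$. The exact discretization satisfies $q_{k+1}=q_k+\omega_k\Delta_k$. Consider
\begin{equation}
y^1=\rho_0,\qquad y^2=\det(q_0,\Delta_{-1},\ldots,\Delta_{-d+1}).\label{eq:uniout}
\end{equation}
For $k=0,\ldots,d-1$ we have $\delta^k(y^2)=\det(q_0,\Delta_{k-1},\ldots,\Delta_{k-d+1})$, because $q_k-q_0$ is a combination of $\Delta_0,\ldots,\Delta_{k-1}$. As a linear form in $q_0$, the $k$-th expression vanishes on $\Delta_0,\ldots,\Delta_{k-1}$ and generically not on $\Delta_k$. The $d$ equations can thus be solved for $q_0$, and (\ref{eq:uniout}) is a flat output.
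\end{example}

In this example, with $t=\rho$ and $z=(q-\omega\Gamma(\rho),\omega)$, the fields $v(t)=(-\Gamma(t),1)$ are constant and commute. In general, the function $a$ in (\ref{eq:ab}) describes how a switch at one position displaces another switching position. To keep track of this, let $J$ be a finite set of consecutive integers, and let $M_J=Z\times C^{J}$ have the coordinates $z$ and $s_l$, $l\in J$. On $M_J$ define
\[
W_J(s)=v(s)+\sum_{l\in J}a(s,s_l)\partial_{s_l},\qquad H_J=\spn\{W_J(s):s\in C\}.
\]
For $J=\{0,\ldots,j-1\}$ we write $M_j$, $W_j$ and $H_j$. In particular, $M_0=Z$ and $W_0=v$.

\begin{thm}\label{thm:main}
Let (\ref{eq:sys}) be analytic and bracket-generating with $n\geq5$, and let $U$ be a neighborhood of a regular point as in Section \ref{sec:flat}. The following statements are equivalent.
\begin{enumerate}
\item[i)] The exact discretization (\ref{eq:disc}) is flat at some point of $U$.
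\item[ii)] It is flat at every point of an open dense subset of $U$.
\item[iii)] Equation (\ref{eq:ab}) has a solution $a,b$, and this solution satisfies
\begin{gather}
[W_1(s),W_1(t)]=a(t,s)W_1'(s)-a(s,t)W_1'(t)+b(t,s)W_1(s)-b(s,t)W_1(t),\tag{A}\label{eq:A}\\
\det\bigl(W_4(s),W_4'(s),\ldots,W_4^{(n+3)}(s)\bigr)=0\tag{B}\label{eq:B}
\end{gather}
identically.
\end{enumerate}
In this case, the flat outputs in ii) can be chosen as functions of the state and of at most $n+1$ past values of the input.
\end{thm}

Condition (\ref{eq:B}) says that $\dim H_4\leq n+3$. We first collect some consequences of (\ref{eq:A}). Then we prove i)$\Rightarrow$iii) in Section \ref{sec:nec} and iii)$\Rightarrow$ii) in Section \ref{sec:suf}. The implication ii)$\Rightarrow$i) is trivial.

\subsection{A sequence of codistributions}\label{sec:seq}

Assume (\ref{eq:A}). The same identity then holds for every $W_J$, since it can be checked for each component $s_l$ separately. In particular, all $H_J$ are involutive. For $i\in J$, let $E_i$ be the vector field on $M_J$ obtained by substituting $s=s_i$ into $W_J(s)$, and let $D_J=\spn\{E_i:i\in J\}$. We have $E_is_i=0$ and $E_is_l=a(s_i,s_l)$. In the bracket of $E_i$ and $E_l$, the terms from the chain rule therefore cancel the derivative terms of (\ref{eq:A}), and
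\begin{equation}
[E_i,E_l]=b(s_l,s_i)E_i-b(s_i,s_l)E_l.\label{eq:EE}
\end{equation}
Hence $D_J$ is involutive as well.

\begin{lem}\label{lem:p}
Let (\ref{eq:sys}) be bracket-generating. Then (\ref{eq:ab}) implies $\dim H_0=n$. If (\ref{eq:A}) holds, there is a $p\in\{0,1,2,3,\infty\}$ such that
\[
\dim H_j=n+\min(j,p)\qquad\text{for all }j\geq0.
\]
With $N=n+p$, the fields $E_0,\ldots,E_{j-1}$ on $M_j$ are independent for $j\leq N$.
\end{lem}

\begin{proof}
By (\ref{eq:ab}), the distribution $H_0+\spn\{\partial_t\}$ on $U$ is involutive. It contains $\partial_\theta$ and $g_\theta$, hence $g_1$, $g_2$ and all their brackets. Thus $\dim H_0=n$.

Let $z$ be a point at which the $v(s)$ span the tangent space. Denote by $\mathfrak g_z$ the space of all functions
\[
\gamma=\sum_i\lambda_ia(z,r_i,\cdot)\qquad\text{with}\qquad\sum_i\lambda_iv(z,r_i)=0,
\]
where the sums are finite, $\lambda_i\in\R$ and $r_i\in C$. The vectors of $H_j$ with zero $z$-component are exactly the vectors $\sum_l\gamma(s_l)\partial_{s_l}$ with $\gamma\in\mathfrak g_z$. For generic $s_l$ they form a space of dimension $\min(j,\dim\mathfrak g_z)$. This proves the formula with $p=\sup_z\dim\mathfrak g_z$.

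Suppose that $p$ is finite, and choose $z$ such that $\mathfrak g_z$ has a basis $\gamma_1,\ldots,\gamma_p$. Near a generic point of the fiber of $M_{p+1}$ over $z$, the distribution $H_{p+1}$ has constant dimension, and its part tangent to the fiber is involutive. Hence the determinant of the $p+1$ functions $\gamma_1,\ldots,\gamma_p,\gamma_i\gamma_l'-\gamma_l\gamma_i'$ at $p+1$ points vanishes identically. It follows that $\mathfrak g_z$ is a Lie algebra of analytic vector fields on an interval. By a theorem of Lie, a finite-dimensional algebra of this kind has dimension at most three, see \citet[Chapter 2]{Olv}.

The last claim follows by induction. For $j\leq N$ we have $\dim H_{j-1}\geq j$, so $W_{j-1}(s_{j-1})$ is independent of $E_0,\ldots,E_{j-2}$ for generic $s_{j-1}$.
\end{proof}

Given (\ref{eq:A}), condition (\ref{eq:B}) is thus equivalent to $p<\infty$.

Next, we map trajectories to $M_J$ by transporting all switching positions to one path. Define analytic germs $s_{k,i}$, $k,i\in\mathbb Z$, by
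\[
s_{i,i}=t_i,\qquad (z_k,s_{k,i})=\exp(\sigma_kW_1(t_k))(z_{k-1},s_{k-1,i}).
\]
Because of $a(t,t)=0$ we also have $s_{i-1,i}=t_i$. The flows preserve the order of the positions, so $s_{k,i}<s_{k,i+1}$ on forward motions. The map
\[
\pi_{k,J}=\bigl(z_k,(s_{k,i})_{i\in J}\bigr)
\]
is a submersion, since it reduces to $(z_0,(t_i)_{i\in J})$ when all $\sigma_l$ vanish.

For $k\in J$, the map $\pi_{k,J}$ arises from $\pi_{k-1,J}$ by following $E_k$ for the time $\sigma_k$. Near a generic point with $\sigma=0$, local first integrals of $D_J$ thus have the same pullback under both maps. By analytic continuation,
\begin{equation}
\pi_{k,J}^*D_J^\perp=\pi_{k-1,J}^*D_J^\perp\qquad\text{for }k\in J,\label{eq:base}
\end{equation}
where pullbacks are understood as subspaces of $\Omega$. We define
\[
S_0=\spn_K\{\dd z_{-1}\},\qquad S_j=\pi_{0,J}^*D_J^\perp\quad\text{with }J=\{0,\ldots,j-1\},\quad j\geq1.
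\]
In particular, $S_1=\spn_K\{\dd x_0\}$.

For $j\geq1$, consider the manifold $M_{j+1}$ with $\pi=\pi_{0,\{0,\ldots,j\}}$ and $I=\spn\{E_1,\ldots,E_{j-1}\}$. By (\ref{eq:base}) with $k=1$, each space on the left below is the pullback of the annihilator of the distribution on its right:
\begin{equation}
\begin{aligned}
\delta S_j&:\quad \cP=I+\spn\{E_j,\partial_{s_0}\},&\qquad S_{j+1}&:\quad I+\spn\{E_0,E_j\},\\
S_j&:\quad \cQ=I+\spn\{E_0,\partial_{s_j}\},&\qquad \delta S_{j-1}&:\quad I+\spn\{\partial_{s_0},\partial_{s_j}\}.
\end{aligned}\label{eq:table}
\end{equation}
The distributions $\cP$ and $\cQ$ are involutive, since they are the preimages of $D_{\{1,\ldots,j\}}$ and $D_{\{0,\ldots,j-1\}}$. Note that these facts only require the involutivity of $D_J$ for $|J|\leq j$. For $j=1$ they hold for every system if we use $v(s_i)$ in place of $E_i$, except for the entry $S_2$.

Let $W=W_{\{1,\ldots,j-1\}}$. For $j\leq N$, Lemma \ref{lem:p} shows that $W(s_1),\ldots,W(s_{j-1})$ are independent, and that modulo these vectors the curve $W(s)$ spans a space of dimension $\min(n,N-j+1)$. If $j\leq N-1$, then $W(s_0),\ldots,W(s_j)$ are therefore independent. This gives $\cP\cap\cQ=I$, and hence
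\begin{equation}
\delta S_{j-1}\subset S_j+\delta S_j\qquad\text{for }1\leq j\leq N-1.\label{eq:down}
\end{equation}

\subsection{Necessity of the conditions}\label{sec:nec}

We now assume that a flat output exists at some point of $U$, and no longer assume (\ref{eq:A}). Identities obtained near this point extend to the whole domain by analyticity.

For a nonzero finite-dimensional subspace $S\subset\Omega$, let $[k_1,k_2]$ be the smallest interval such that $S\subset\Omega_{k_1}+\ldots+\Omega_{k_2}$. We call $w(S)=k_2-k_1\geq0$ the \emph{width} of $S$. It is invariant under shifts, and we write $w_j=w(S_j)$. In the following lemma, vector fields on $M$ are combined with coefficients in $K$.

\begin{lem}\label{lem:descent}
Let $\pi$ be the germ of a submersion from the trajectories to a manifold $M$, and let $\cP,\cQ$ be distributions on $M$ with $\pi^*\cP^\perp=\delta S$ and $\pi^*\cQ^\perp=S\neq0$. Then there are $K$-subspaces $\cX\subset\cP$ and $\cY\subset\cQ$ with the following properties.
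\begin{enumerate}
\item[a)] $\cX\not\subset\cQ$ and $\cY\not\subset\cP$.
\item[b)] Let $P_i,Q_l$ be vector fields on $M$ with $\cX\subset\spn_K\{P_i\}$ and $\cY\subset\spn_K\{Q_l\}$. For all $\sum\xi^iP_i\in\cX$ and $\sum\chi^lQ_l\in\cY$,
\[
\sum_{i,l}\xi^i\chi^l[P_i,Q_l]\in\spn_K\{P_i,Q_l\}.
\]
\item[c)] If a distribution $\cR\neq TM$ contains $\cX$, $\cY$ and $\cP\cap\cQ$, then $w(\pi^*\cR^\perp)<w(S)$.
\end{enumerate}
\end{lem}

\begin{proof}
A $K$-linear map $\Omega\to K$, evaluated on pullbacks of 1-forms, defines a vector field on $M$ with coefficients in $K$. Let $\cX$ arise from the maps which vanish on all $\Omega_k$ with $k\neq k_1$, and $\cY$ from those which vanish on all $\Omega_k$ with $k\neq k_2+1$. The former annihilate $\delta S$, but not all of them annihilate $S$, by (\ref{eq:sum}) and the choice of $k_1$. For the latter the roles are exchanged. This proves the two inclusions and a).

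Let $\vartheta$ be a 1-form on $M$ which annihilates all $P_i$ and $Q_l$. Then $\pi^*\vartheta$ is a combination of the exact forms $\dd\delta^k(y)$ with $k\neq k_1,k_2+1$. Its exterior derivative therefore vanishes on every pair of the linear maps above. Since $\dd\vartheta(P_i,Q_l)=-\vartheta([P_i,Q_l])$, this gives b).

In c), we have $\pi^*\cR^\perp\subset S+\delta S\subset\Omega_{k_1}+\ldots+\Omega_{k_2+1}$. The components in $\Omega_{k_1}$ and $\Omega_{k_2+1}$ vanish because $\cR$ contains $\cX$ and $\cY$.
\end{proof}

Let us apply the lemma to $S=S_j$ and (\ref{eq:table}). Write elements $\xi\in\cX$ and $\chi\in\cY$ as
\[
\xi\equiv\lambda E_j+\bar\lambda\partial_{s_0},\qquad \chi\equiv\mu E_0+\bar\mu\partial_{s_j}\pmod I.
\]
The parts in $I$ do not contribute in b), since $\cP$ and $\cQ$ are involutive and contain $I$. After dropping the components along $\partial_{s_0}$ and $\partial_{s_j}$, property b) reads
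\begin{equation}
\lambda\mu F+\bar\lambda\mu W'(s_0)-\lambda\bar\mu W'(s_j)\in\spn_K\{W(s_0),\ldots,W(s_j)\},\label{eq:levi}
\end{equation}
where $W=W_{\{1,\ldots,j-1\}}$ and $F$ is $[E_j,E_0]$ without these two components.

\begin{lem}\label{lem:up}
Suppose that $w_j<w_{j-1}$ and that $W(s_0),\ldots,W(s_j),W'(s_0),W'(s_j)$ are independent. Then $\lambda\neq0$ for all $\xi\in\cX\setminus I$ and $\mu\neq0$ for all $\chi\in\cY\setminus I$. Both sets are nonempty.
\end{lem}

\begin{proof}
The sets are nonempty by a). Suppose that some $\xi$ has $\lambda=0$ and $\bar\lambda\neq0$. Then (\ref{eq:levi}) gives $\mu=0$ on all of $\cY$. Hence some $\chi$ has $\bar\mu\neq0$, and (\ref{eq:levi}) gives $\lambda=0$ on all of $\cX$. As $\cP\cap\cQ=I$, property c) applies to $\cR=I+\spn\{\partial_{s_0},\partial_{s_j}\}$ and yields $w_{j-1}<w_j$, a contradiction. The argument for $\mu$ is symmetric.
\end{proof}

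The first steps of the descent only need regularity.

\begin{prop}\label{prop:two}
Let $n\geq4$. If (\ref{eq:disc}) is flat at a point of $U$, then (\ref{eq:ab}) has a solution and (\ref{eq:EE}) holds on $M_2$. Moreover, $w_2<w_1<w_0$.
\end{prop}

\begin{proof}
First, apply Lemma \ref{lem:descent} to $S=\spn_K\{\dd z_0\}$ and $\pi=(x_1,\theta_0,\theta_1)$. Since $z_0$ and $z_1$ are the paths through $(x_1,\theta_0)$ and $(x_1,\theta_1)$, we have
\[
\cP=\spn\{g_{\theta_1},\partial_{\theta_0}\},\qquad \cQ=\spn\{g_{\theta_0},\partial_{\theta_1}\},\qquad\cP\cap\cQ=0.
\]
Write $\xi=\lambda g_{\theta_1}+\bar\lambda\partial_{\theta_0}$ and $\chi=\mu g_{\theta_0}+\bar\mu\partial_{\theta_1}$. The only bracket of generators outside $\cP+\cQ$ is $[g_{\theta_1},g_{\theta_0}]=(\theta_0-\theta_1)[g_1,g_2]$. By b), $\lambda\mu=0$ for all pairs, so $\lambda$ vanishes on $\cX$ or $\mu$ vanishes on $\cY$.

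In the first case $\cX=\spn_K\{\partial_{\theta_0}\}$. Applying b) with this single generator gives $\mu g_2\in\spn_K\{g_{\theta_0},\partial_{\theta_0},\partial_{\theta_1}\}$, so $\mu$ vanishes too. The second case is symmetric. Now c) with $\cR=\spn\{\partial_{\theta_0},\partial_{\theta_1}\}$ yields $w_1<w_0$.

Next, take $j=1$ with $v(s_i)$ in place of $E_i$. By (\ref{eq:reg}), Lemma \ref{lem:up} applies. For all nonzero $\xi$ and $\chi$, relation (\ref{eq:levi}) becomes
\[
[v(s_0),v(s_1)]\equiv\frac{\bar\lambda}{\lambda}v'(s_0)-\frac{\bar\mu}{\mu}v'(s_1)\pmod{v(s_0),v(s_1)}.
\]
Linear dependence over $K$ means that certain analytic minors vanish. Hence Lemma \ref{lem:ab} provides $a$ and $b$, and by uniqueness $\bar\lambda/\lambda=a(s_1,s_0)$ and $\bar\mu/\mu=a(s_0,s_1)$. With the fields $E_i$ formed from this $a$, we obtain $\cX=\spn_K\{E_1\}$ and $\cY=\spn_K\{E_0\}$.

By b), $[E_0,E_1]\in\spn\{E_0,E_1\}$, and the $z$-components show that the coefficients are those of (\ref{eq:EE}). Finally, c) with $\cR=\spn\{E_0,E_1\}$ gives $w_2<w_1$.
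\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, i)$\Rightarrow$iii)]
By Proposition \ref{prop:two}, we may use (\ref{eq:table}) and (\ref{eq:levi}) with $j=2$. Since $\dim H_0=n\geq5$, the vectors
\begin{equation}
v(s_0),\ v(s_1),\ v(s_2),\ v'(s_0),\ v'(s_2)\label{eq:five}
\end{equation}
are independent. Lemma \ref{lem:up} thus provides $\xi,\chi$ with $\lambda\mu\neq0$. By the chain rule and (\ref{eq:ab}),
\begin{align*}
F&=[W(s_2),W(s_0)]+a(s_2,s_0)W'(s_0)-a(s_0,s_2)W'(s_2)\\
&=b(s_0,s_2)W(s_2)-b(s_2,s_0)W(s_0)+\kappa\,\partial_{s_1}
\end{align*}
with some function $\kappa$, and (\ref{eq:A}) is the statement $\kappa=0$. According to (\ref{eq:levi}), $\kappa\partial_{s_1}$ is a combination of five vectors whose $z$-components are (\ref{eq:five}). All coefficients of this combination must vanish. Hence $\kappa=0$, and (\ref{eq:A}) holds.

Now all $S_j$ are defined. Suppose that $p=\infty$. Then the independence assumption of Lemma \ref{lem:up} holds for every $j$, since $W(s)$ spans $n\geq4$ dimensions modulo $W(s_1),\ldots,W(s_{j-1})$. By (\ref{eq:EE}), the term with $F$ can be omitted in (\ref{eq:levi}). If $w_j<w_{j-1}$, Lemma \ref{lem:up} and (\ref{eq:levi}) therefore give $\bar\lambda=0$ on $\cX$ and $\bar\mu=0$ on $\cY$. Property c) with $\cR=I+\spn\{E_0,E_j\}$ then yields $w_{j+1}<w_j$.

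By induction, the nonnegative integers $w_j$ decrease forever, which is impossible. Thus $p$ is finite, and (\ref{eq:B}) follows from Lemma \ref{lem:p}.
\end{proof}

\subsection{Construction of a flat output}\label{sec:suf}

Assume (\ref{eq:A}) and (\ref{eq:B}), so that $N=n+p\leq n+3$. Consider a point of the $N$-dimensional manifold $M_p$ at which the $W_p(s)$ span the tangent space. Over a neighborhood of this point, $H_{p+1}$ is an involutive field of hyperplanes on $M_p\times C$, transverse to the factor $C$. Its leaves are graphs $s=\hat s(\cdot,\rho)$, where $\rho$ labels the leaf and $\partial_\rho\hat s\neq0$. For a small enough neighborhood they cover any given compact part of $C$. The vector fields
\begin{equation}
e(\rho)=W_p(\hat s(\cdot,\rho))\qquad\text{satisfy}\qquad e(\rho)\,\hat s(\cdot,\tilde\rho)=a(\hat s(\cdot,\rho),\hat s(\cdot,\tilde\rho)).\label{eq:e}
\end{equation}
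As in (\ref{eq:EE}), it follows that $[e(\rho),e(\tilde\rho)]\in\spn\{e(\rho),e(\tilde\rho)\}$.

By Lemma \ref{lem:proj} in the appendix, there are charts in which the integral manifolds of any independent fields $e(\rho_i)$ are open parts of affine subspaces. These charts are unique up to projective transformations, and they do not depend on the labelling of the leaves. They therefore define a flat projective structure on the open subset of $M_p$ where the $W_p(s)$ span.

\begin{proof}[Proof of Theorem \ref{thm:main}, iii)$\Rightarrow$ii)]
Near a generic $z_*$, the space $\mathfrak g_z$ has a basis $\gamma_1,\ldots,\gamma_p$ which is analytic in $z$. It is obtained by expressing $p$ suitable values of $v$ through $n$ fixed ones. Let $t_*$ be a point where the Wronskian of this basis is nonzero. Such points $(z_*,t_*)$ form an open dense subset of $U$.

Near such a point, $\det(\gamma_i(s_l))$ is the Vandermonde determinant times a nonvanishing function. Shrink $Z$ and $C$ around $(z_*,t_*)$, and let $M_j^<\subset M_j$ be the convex set $s_0<\ldots<s_{j-1}$. Then the $W_p(s)$ span the tangent space at every point of $M_p^<$.

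\emph{The first component.} There is a nonconstant analytic first integral $\tau$ of $H_{p+1}$ on $M_{p+1}^<$. For $p\leq1$ this follows from the Frobenius theorem after a further shrinking, because $H_{p+1}$ has constant dimension on $M_{p+1}$. For $p\geq2$, regard $H_{p+1}$ as a flat connection over the convex base with coordinates $(z,s_0,s_2,\ldots,s_p)$ and with the fiber $s_1\in[s_0,s_2]$. The boundaries $s_1=s_0$ and $s_1=s_2$ are leaves, so parallel transport exists along every curve in the base. We let $\tau$ be the value of $s_1$ after transport to a fixed base point.

In both cases $\tau$ depends on $s_p$, since $H_{p+1}$ is transverse to $\partial_{s_p}$. Put $y^1=\tau\circ\pi_{0,\{0,\ldots,p\}}$. As $\tau$ is invariant under the flows of all $W_{p+1}(t)$,
\begin{equation}
\delta^k(y^1)=\tau(z_0,s_{0,k},\ldots,s_{0,k+p}).\label{eq:y1}
\end{equation}

\emph{The second component.} Since $M_p^<$ is simply connected, continuation of a projective chart gives an analytic local diffeomorphism $M_p^<\to\R P^N$, the developing map. Lift it to an analytic map $\Lambda$ with values in $\R^{N+1}\setminus\{0\}$. On $M_{N-1}^<$ consider
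\[
\Psi=\Lambda\wedge W_p(s_0)\Lambda\wedge\ldots\wedge W_p(s_{N-2})\Lambda,
\]
where $\Lambda$ and its derivatives are evaluated at $(z,s_0,\ldots,s_{p-1})$. By Lemma \ref{lem:p}, $\Psi$ is generically nonzero, so it represents a hyperplane of $\R P^N$.

Each leaf of $H_{N-1}$ projects locally diffeomorphically to $M_p^<$. Under this projection $E_i$ becomes $e(\rho_i)$ with a constant $\rho_i$. This includes the indices $i<p$, because $s=s_i$ is then itself a leaf in $M_p\times C$. The leaves of $D=\spn\{E_0,\ldots,E_{N-2}\}$ are thus mapped to open parts of hyperplanes, and $\Psi$ represents the hyperplane which belongs to the leaf of the given point. This hyperplane is constant along $D$. It is not constant along $H_{N-1}$, whose leaves have open images. Hence some ratio $c$ of two components of $\Psi$ is a first integral of $D$ but not of $H_{N-1}$. Put $y^2=c\circ\pi_{0,\{0,\ldots,N-2\}}$. Both $y^1$ and $y^2$ belong to $K$.

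\emph{Flatness.} The $n-1$ functions $\tau(z,s_k,\ldots,s_{k+p})$, $k=0,\ldots,n-2$, are first integrals of $H_{N-1}$. They are independent, because each contains a new variable $s_{k+p}$. Together with $c$ they form $n$ independent first integrals of $D$, which has codimension $n$. By (\ref{eq:y1}),
\[
S_{N-1}=\spn_K\{\dd y^1,\ldots,\dd\delta^{n-2}(y^1),\dd y^2\}.
\]
Applying (\ref{eq:down}) for $j=N-1,\ldots,2$ shows that $S_1=\spn_K\{\dd x_0\}$ is contained in a sum of shifts of $S_{N-1}$. Thus $y$ is a flat output.

By construction, $y$ depends only on $z_0$, $t_0,\ldots,t_{N-2}$ and $\sigma_1,\ldots,\sigma_{N-3}$, that is, on $N-2$ consecutive steps. The flat output $\delta^{-(N-2)}(y)$ is therefore a function of the state and of $N-2\leq n+1$ past inputs.
\end{proof}

\begin{rem}
The constructed flat output contains no future inputs. Away from its singularities, it is thus of the type for which \citet{KDGS} obtain a tracking control law from the state, stored past values and the reference trajectory.
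\end{rem}

\section{Normal form}\label{sec:normal}

We now show that Example \ref{ex:uni} accounts for all systems which satisfy Theorem \ref{thm:main}.

\begin{defn}
The system (\ref{eq:sys}) is a \emph{quotient} of the generalized unicycle (\ref{eq:uni}) on an open set $U'\subset U$ if there is an analytic submersion
\[
x=\Pi(\rho,q),\qquad\theta=\Theta(\rho,q,\omega),\qquad\partial_\omega\Theta\neq0,
\]
from an open set onto $U'$ which maps $\partial_\rho+\omega B(\rho)\partial_q$ at every point to a nonzero multiple of $g_\theta$.
\end{defn}

In other words, $\Pi$ maps motions with constant input to motions with constant input, up to their time parameterization.

\begin{thm}\label{thm:normal}
Under the assumptions of Theorem \ref{thm:main}, the statements i)--iii) hold if and only if (\ref{eq:sys}) is a quotient of a generalized unicycle on some nonempty open subset of $U$. The generalized unicycle can then be chosen with at most $n+4$ states.
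\end{thm}

\begin{proof}
Assume iii). By Lemma \ref{lem:proj}, there are coordinates $\eta$ on an open subset of $M_p$ in which the fields (\ref{eq:e}) are nonzero multiples of $\sum_i(c_i(\rho)+c_0(\rho)\eta^i)\partial_{\eta^i}$, for $\rho$ in some interval. The map $\eta^i=\zeta^i/\zeta^0$ sends the constant field
\[
P(\rho)=(-c_0(\rho),c_1(\rho),\ldots,c_N(\rho))
\]
on $\R^{N+1}$ to a nonzero multiple of $e(\rho)$. Let $L$ be the span of all $P(\rho)$, and let $\zeta_*$ lie over a point of the chart. The restriction of the map to $\zeta_*+L$ is a submersion near $\zeta_*$, since the $e(\rho)$ span.

After shrinking the interval and rescaling $P$, there is a linear form $\ell$ on $L$ with $\ell(P(\rho))=1$. Write
\[
\zeta=\zeta_*+q+\omega P(\rho),\qquad q\in\ker\ell,\qquad B=-P'.
\]
The values of $B$ span $\ker\ell$, whose dimension is at most $N\leq n+3$. Map $(\rho,q,\omega)$ to the point $(z,t)=(z(\eta),\hat s(\eta,\rho))$ of $U$. This is a submersion. The field $\partial_\rho+\omega B\partial_q$ leaves $\zeta$ fixed and is mapped to a nonzero multiple of $\partial_t$. By (\ref{eq:e}) and $a(t,t)=0$, the field $\partial_\omega$ is mapped to a nonzero multiple of $v(t)=\partial_\theta$. In particular $x$ does not depend on $\omega$, and we have obtained a quotient.

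Conversely, consider a quotient of (\ref{eq:uni}), with any $d$. In the coordinates $\rho$ and $\zeta=(q-\omega\Gamma(\rho),\omega)$, the field $\partial_\omega$ becomes the constant field $P(\rho)=(-\Gamma(\rho),1)$. Locally, the submersion has the form $z=\hat z(\zeta)$, $t=\hat s(\zeta,\rho)$ with a submersion $\hat z$ and $\partial_\rho\hat s\neq0$. A suitable nonzero multiple $e(\rho)$ of $P(\rho)$ satisfies $e(\rho)\hat z=v(\hat z,\hat s(\cdot,\rho))$. With $e_i=e(\rho_i)$ and $\hat s_i=\hat s(\cdot,\rho_i)$, the commutativity of the $P(\rho)$ gives
\begin{equation}
[e_1,e_2]=\beta_{21}e_1-\beta_{12}e_2\label{eq:ee}
\end{equation}
for some functions $\beta_{12},\beta_{21}$. Applying (\ref{eq:ee}) to $\hat z$ yields
\[
[v(s),v(t)]+(e_1\hat s_2)v'(t)-(e_2\hat s_1)v'(s)=\beta_{21}v(s)-\beta_{12}v(t)\qquad\text{at }s=\hat s_1,\ t=\hat s_2.
\]
Hence Lemma \ref{lem:ab} applies, and by uniqueness $e_i\hat s_l=a(\hat s_i,\hat s_l)$ and $\beta_{il}=b(\hat s_i,\hat s_l)$. Applying (\ref{eq:ee}) to $\hat s_3$ gives the remaining component of (\ref{eq:A}) on an open set, and therefore everywhere.

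Finally, the submersion $(\zeta,\rho_1,\ldots,\rho_j)\mapsto(\hat z,\hat s_1,\ldots,\hat s_j)$ maps $e(\rho)$ to $W_j(\hat s(\cdot,\rho))$. Thus $\dim H_j\leq d+1$ for all $j$. So $p$ is finite, and (\ref{eq:B}) holds.
\end{proof}

\begin{cor}
Under the assumptions of Theorem \ref{thm:main}, if (\ref{eq:disc}) is flat at a point of $U$, then the continuous-time system (\ref{eq:sys}) is flat at generic points.
\end{cor}

\begin{proof}
Let $G_0=\spn\{g_1,g_2\}$ and $G_{k+1}=G_k+[G_k,G_k]$. By \citet{MR}, it suffices to show that $\dim G_k=k+2$ generically for $k\leq n-2$. The differential of $\Pi$ maps $\spn\{\partial_\rho,B\partial_q\}$ isomorphically onto $G_0$. It therefore maps the $k$-th derived distribution $\spn\{\partial_\rho,B\partial_q,\ldots,B^{(k)}\partial_q\}$ onto $G_k$, and $\dim G_k\leq k+2$. Equality holds since (\ref{eq:sys}) is bracket-generating.
\end{proof}

\section{Examples}\label{sec:examples}

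\subsection{Mobile robot and chained form}

The wheeled mobile robot is the generalized unicycle with $d=2$, the position $q$, the heading angle $\rho$ and $B=(\cos\rho,\sin\rho)$. Formula (\ref{eq:uniout}) gives
\[
y^2=2\sin\left(\tfrac{\rho_0-\rho_{-1}}2\right)\left(q_0^1\sin\left(\tfrac{\rho_0+\rho_{-1}}2\right)-q_0^2\cos\left(\tfrac{\rho_0+\rho_{-1}}2\right)\right).
\]
Up to the first factor and a shift of $y^1$, this is the flat output used by \citet{KDGS}.

For a controllable pair $(A,B_0)$ with a column $B_0$, the system $\dot\rho=u^1$, $\dot{\bar x}=A\bar xu^1+B_0u^2$ becomes a generalized unicycle under $q=e^{-A\rho}\bar x$. This includes the chained form of any dimension, whose exact discretization is therefore flat.

\subsection{Car and vehicles with trailers}

Consider the system
\begin{equation}
\begin{aligned}
\dot X&=u^1\cos^\varepsilon(\phi)\cos\psi,&\qquad\dot\psi&=u^1\cos^\varepsilon(\phi)\tan\phi,\\
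\dot Y&=u^1\cos^\varepsilon(\phi)\sin\psi,&\dot\phi&=u^2-\varepsilon u^1\sin\phi.
\end{aligned}\label{eq:car}
\end{equation}
For $\varepsilon=0$ this is the kinematic car with unit wheelbase, the rear axle velocity $u^1$ and the steering rate $u^2$. For $\varepsilon=1$ it is a mobile robot with the velocity $u^1$ and the turning rate $u^2$ which pulls a trailer of unit length. In that case $(X,Y,\psi)$ is the pose of the trailer and $\phi$ the hitch angle. Further on-axle trailers of arbitrary lengths add angles which do not act back on (\ref{eq:car}). All these systems are flat in continuous time \citep{FLMR}.

\begin{thm}
Consider (\ref{eq:car}) with $\varepsilon\in\{0,1\}$ and any number of further on-axle trailers. Near the aligned configuration with $\theta=0$, there is no point at which the exact discretization is flat in the sense of Definition \ref{def:flat}.
\end{thm}

\begin{proof}
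We first treat (\ref{eq:car}) itself. With $t=X$, the paths $\zeta=(Y,\psi,\phi,\theta)$ solve
\[
Y'=\tan\psi,\qquad\psi'=\frac{\tan\phi}{\cos\psi},\qquad\phi'=\frac{\theta-\varepsilon\sin\phi}{\cos^\varepsilon(\phi)\cos\psi},\qquad\theta'=0.
\]
The right-hand side is odd, say $A\zeta+G(\zeta)+O(|\zeta|^5)$ with a cubic map $G$. Let $z=\zeta(0)$ and $\nu(r)=e^{Ar}(0,0,0,1)^\top$. Then $v$ is even in $z$, and variation of constants gives
\[
v(z,t)=\nu(-t)-\int_0^te^{-Ar}\,\mathrm DG(e^{Ar}z)\,\nu(r-t)\,\dd r+O(|z|^4).
\]
The vectors $v,v',v'',v'''$ are independent at the origin, which is therefore regular.

Suppose that the conclusion of Proposition \ref{prop:two} holds. By (\ref{eq:ab}), the functions $a$ and $b$ are odd in $z$ and vanish at $z=0$. The $s_0$-component of (\ref{eq:EE}) is $E_0a(s_1,s_0)=-b(s_0,s_1)a(s_1,s_0)$. Since $v(0)=\partial_{z^4}$, it gives $\partial_{z^4}a(h,0)=0$ at $z=0$ for all small $h$. Now differentiate (\ref{eq:ab}) with $s=0$, $t=h$ with respect to $z^4$. At $z=0$ we find that
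\begin{equation}
-\partial_{z^4}^2v(h)=\int_0^he^{-Ar}\,\mathrm D^3G\bigl(\nu(r),\nu(r),\nu(r-h)\bigr)\dd r\ \in\ \spn\{v(0),v(h),v'(h)\}.\label{eq:test}
\end{equation}

Rescale $X$ by $h$ and $(Y,\psi,\phi,\theta)$ by $(h^3,h^2,h,1)$. The linear part becomes $A_0+O(h)$, where $A_0$ is the chain of four integrators. The cubic part becomes $h^2(G_0+O(h))$ with
\[
G_0=\bigl(0,\ \phi^3/3,\ \varepsilon\theta\phi^2/2,\ 0\bigr).
\]
In the limit $h\to0$, relation (\ref{eq:test}) must hold for $A_0$ and $G_0$ on the interval $[0,1]$, where $\nu(r)=(r^3/6,r^2/2,r,1)$. Here we use that the three spanning vectors remain independent.

Let $\ell$ be the covector with $\ell(\nu(-r))=f(r)=r(1-r)^2$. It annihilates these three vectors, and $\ell e^{-A_0r}=(-f''',f'',-f',f)$. However, its value on the integral is
\[
\int_0^1\Bigl(2r^2(r-1)f''(r)-\varepsilon(3r^2-2r)f'(r)\Bigr)\dd r=\frac{2+\varepsilon}{30}\neq0.
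\]
Hence the conclusion of Proposition \ref{prop:two} fails for (\ref{eq:car}).

With further trailers, use again $t=X$. The fields $v(t)$ project onto those of (\ref{eq:car}), so the aligned configuration is still regular. A solution $a,b$ of (\ref{eq:ab}) would coincide, by uniqueness, with that of (\ref{eq:car}). Then (\ref{eq:EE}) on $M_2$ would project to the identity which we have just excluded.
\end{proof}

\section{Conclusion}

For analytic bracket-generating driftless systems with two inputs and at least five states, we have characterized local flatness of the exact discretization at generic points, for flat outputs which are meromorphic on slow forward motions. No bound on the number of shifts is assumed, and $n+1$ past inputs turn out to suffice. The systems in question are the local quotients of generalized unicycles, so the mechanism behind the flat output of the mobile robot is the only one in this class. Near straight motion it is already lost when one trailer is attached.

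The assumption $n\geq5$ is needed for the independence of the five vectors (\ref{eq:five}). We have not determined whether there are further systems with a flat exact discretization for $n=3$ or $n=4$. Systems with drift or with more than two inputs are not covered either.

\begin{thebibliography}{99}

\bibitem[Arapostathis et~al.(1989)]{AJLMS}
Arapostathis, A., Jakubczyk, B., Lee, H.-G., Marcus, S.~I., \& Sontag, E.~D. (1989). The effect of sampling on linear equivalence and feedback linearization. \emph{Systems \& Control Letters}, 13, 373--381.

\bibitem[Diwold et~al.(2022)]{DKS}
Diwold, J., Kolar, B., \& Sch\"oberl, M. (2022). A trajectory-based approach to discrete-time flatness. \emph{IEEE Control Systems Letters}, 6. arXiv:2012.08170.

\bibitem[Eisenhart(1927)]{Eis}
Eisenhart, L.~P. (1927). \emph{Non-Riemannian geometry}. American Mathematical Society.

\bibitem[Fliess et~al.(1995)]{FLMR}
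Fliess, M., L\'evine, J., Martin, P., \& Rouchon, P. (1995). Flatness and defect of non-linear systems: Introductory theory and examples. \emph{International Journal of Control}, 61, 1327--1361.

\bibitem[Grizzle and Kokotovi\'c(1988)]{GK}
Grizzle, J.~W., \& Kokotovi\'c, P.~V. (1988). Feedback linearization of sampled-data systems. \emph{IEEE Transactions on Automatic Control}, 33, 857--859.

\bibitem[Guillot and Mill\'erioux(2020)]{GM}
Guillot, P., \& Mill\'erioux, G. (2020). Flatness and submersivity of discrete-time dynamical systems. \emph{IEEE Control Systems Letters}, 4, 337--342.

\bibitem[Kaldm\"ae(2022)]{Kal}
Kaldm\"ae, A. (2022). Algebraic necessary and sufficient condition for difference flatness. \emph{International Journal of Control}, 95.

\bibitem[Kolar et~al.(2021)]{KSD}
Kolar, B., Sch\"oberl, M., \& Diwold, J. (2021). Differential-geometric decomposition of flat nonlinear discrete-time systems. \emph{Automatica}, 132. arXiv:1907.00596.

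\bibitem[Kolar et~al.(2022)]{KDGS}
Kolar, B., Diwold, J., Gst\"ottner, C., \& Sch\"oberl, M. (2022). On the exact linearization and control of flat discrete-time systems. arXiv:2201.00189.

\bibitem[Kolar et~al.(2023)]{KDS}
Kolar, B., Diwold, J., \& Sch\"oberl, M. (2023). Necessary and sufficient conditions for difference flatness. \emph{IEEE Transactions on Automatic Control}, 68. arXiv:1909.02868.

\bibitem[Kolar et~al.(2026)]{KSS}
Kolar, B., Schrotshamer, J., \& Sch\"oberl, M. (2026). A geometric characterization of backward-flat nonlinear discrete-time systems. arXiv:2612.13286.

\bibitem[Martin and Rouchon(1994)]{MR}
Martin, P., \& Rouchon, P. (1994). Feedback linearization and driftless systems. \emph{Mathematics of Control, Signals, and Systems}, 7, 235--254.

\bibitem[Odesskii(2016)]{Ode}
Odesskii, A. (2016). Integrable structures of dispersionless systems and differential geometry. arXiv:1609.08969.

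\bibitem[Olver(1995)]{Olv}
Olver, P.~J. (1995). \emph{Equivalence, invariants, and symmetry}. Cambridge University Press.

\bibitem[Pottmann(1993)]{Pot}
Pottmann, H. (1993). The geometry of Tchebycheffian splines. \emph{Computer Aided Geometric Design}, 10, 181--210.

\bibitem[Ramshaw(1989)]{Ram}
Ramshaw, L. (1989). Blossoms are polar forms. \emph{Computer Aided Geometric Design}, 6, 323--358.

\bibitem[Rouchon(1994)]{Rou}
Rouchon, P. (1994). Necessary condition and genericity of dynamic feedback linearization. \emph{Journal of Mathematical Systems, Estimation, and Control}, 4.

\bibitem[Schrotshamer et~al.(2025)]{SKS}
Schrotshamer, J., Kolar, B., \& Sch\"oberl, M. (2025). Flatness of two-input discrete-time systems and their linearization. arXiv:2510.27380.

\end{thebibliography}

\appendix
\section{Supplements}

Let $e(\rho)$ be a family of vector fields. We call a chart \emph{straight} if its flat connection $\nabla$ satisfies
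\begin{equation}
\nabla_{e(\rho)}e(\rho)\wedge e(\rho)=0,\qquad\nabla_{e(\rho)}e(\tilde\rho)\wedge e(\rho)\wedge e(\tilde\rho)=0\qquad\text{for all }\rho,\tilde\rho.\label{eq:straight}
\end{equation}
In such a chart, independent fields $e(\rho_i)$ span a distribution with totally geodesic leaves, which are open parts of affine subspaces.

\begin{lem}\label{lem:proj}
Let $e(\rho)$, with $\rho$ in an interval, be an analytic family of vector fields on a manifold of dimension $N\geq3$. Assume that the family spans every tangent space and that $[e(\rho),e(\tilde\rho)]\in\spn\{e(\rho),e(\tilde\rho)\}$ for all $\rho,\tilde\rho$.
\begin{enumerate}
\item[i)] Every nonempty open set contains a chart $\eta$ in which, for $\rho$ in a subinterval, $e(\rho)$ is a nonzero multiple of $\sum_i(c_i(\rho)+c_0(\rho)\eta^i)\partial_{\eta^i}$ with analytic functions $c_0,\ldots,c_N$.
\item[ii)] Every point has a straight chart, and two straight charts differ locally by a projective transformation.
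\end{enumerate}
\end{lem}

\begin{proof}
i) We shrink the domain and the interval whenever necessary. Choose independent fields $e(\rho_1),\ldots,e(\rho_N)$. Any $N-1$ of them span an involutive distribution, so there are coordinates $x^i$ in which $e(\rho_i)$ is a multiple of $\partial_i$. Write $e(\rho)=\sum h_i\partial_i$ on a subinterval where all $h_i$ are nonzero.

The bracket condition for $\partial_k$ and $e(\rho)$ says that $\partial_k\log|h_i|$ has the same value $m_k$ for all $i\neq k$. The form $\sum m_k\dd x^k$ is closed, since for any $k,l$ we can use an index $i\notin\{k,l\}$. After dividing $e(\rho)$ by the exponential of a primitive, we have $h_i=h_i(x^i,\rho)$. Reparameterizing each coordinate, we also achieve $h_i(x^i,\rho_0)=1$ for one fixed $\rho_0$.

With $\tilde h_i=h_i(x^i,\tilde\rho)$, the bracket condition now reads
\begin{equation}
h_i\,\partial_i\tilde h_i-\tilde h_i\,\partial_ih_i=A_1h_i+A_2\tilde h_i,\qquad i=1,\ldots,N.\label{eq:sep}
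\end{equation}
The $h_i$ are linearly independent functions of $\rho$. Hence all minors $h_i\tilde h_l-h_l\tilde h_i$ with $i\neq l$ are generically nonzero, also for $\tilde\rho=\rho_0$. So $A_1$ and $A_2$ can be computed from any two of the equations. As $N\geq3$, they depend on none of the coordinates.

For $\tilde\rho=\rho_0$ this gives $\partial_ih_i=\alpha(\rho)h_i+\beta(\rho)$, on a domain where the $h_i$ are pairwise distinct. Then (\ref{eq:sep}) shows that $(\alpha(\tilde\rho)-\alpha(\rho))h_i\tilde h_i$ is a combination of $h_i$ and $\tilde h_i$ with coefficients independent of $x^i$.

Suppose that $\alpha$ is not constant. Choose generic $\rho,\tilde\rho$ for which $\alpha=\alpha(\rho)$ and $\tilde\alpha=\alpha(\tilde\rho)$ are distinct, nonzero and of the same sign. We have $h_i=k_i\exp(\alpha x^i)-\beta/\alpha$, where at most one $k_i$ vanishes, and likewise for $\tilde h_i$. For some index $i$, the product $h_i\tilde h_i$ thus contains the term $\exp((\alpha+\tilde\alpha)x^i)$, which cannot cancel. This is a contradiction, so $\alpha$ is constant.

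If $\alpha=0$, then $h_i=k_i(\rho)+\beta(\rho)x^i$ and we take $\eta=x$. Otherwise we take $\eta^i=\exp(-\alpha x^i)$, which gives $h_i\partial_i=(-\alpha k_i(\rho)+\beta(\rho)\eta^i)\partial_{\eta^i}$.

ii) The charts of i) satisfy (\ref{eq:straight}) on a subinterval, and by analyticity for all parameters. Hence straight charts exist on a dense open set.

Regard (\ref{eq:straight}) as a system of linear equations for the Christoffel symbols of a torsion-free connection. At any point, the difference $Q$ of two solutions satisfies $Q(E,E)\subset E$ for every hyperplane $E$ spanned by $N-1$ values $e(\rho_i)$. For generic $\rho_i$, none of the $e'(\rho_i)$ lies in $E$. By the implicit function theorem, all nearby hyperplanes are then of the same kind. The condition $Q(E,E)\subset E$ is algebraic in $E$, so it holds for all hyperplanes. Consequently $Q(u,u)$ is parallel to $u$ for every vector $u$. This means that $Q(u,u)=\ell(u)u$ with a linear form $\ell$. Conversely, tensors of this form do not affect (\ref{eq:straight}).

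In fixed coordinates, (\ref{eq:straight}) is thus a linear system for the trace-free part of the Christoffel symbols, with analytic coefficients and with at most one solution at each point. It is solvable on a dense set. By Cramer's rule and continuity, it has an analytic solution everywhere. The projective Weyl tensor of this connection vanishes on a dense set, and hence identically. By Weyl's theorem \citep{Eis}, for $N\geq3$ such a connection admits, around every point, a chart in which its geodesics are straight lines. These charts satisfy (\ref{eq:straight}). By the uniqueness shown above, the transition map between two straight charts preserves line segments, and is therefore projective.
\end{proof}

\end{document}
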